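# Sharp Limits of Learning Rate Schedule Transfer at Growing Training Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of fast hyperparameter transfer at growing horizons has so far concerned one scalar, copied from a small model to a large one. We determine how much of an entire learning-rate schedule can be transferred by any procedure. We study a $\mu$P network with one trainable matrix and linear or nonlinear frozen features, trained for $T$ full-batch steps. The kernel has eigenvalues $\lambda_j\sim j^{-\alpha}$, the target has source exponent $\zeta$, and the proxy has width $n$.

(i) Fast transfer has the sharp critical horizon $\log n/(4\alpha\log\log n)$. Below it, copying the proxy's optimal schedule is fast. From there up to polynomial horizons, no procedure is fast.

(ii) At every horizon, the best transferable loss has order $(T^2\min\{T,\log n\}^{\alpha})^{-\zeta}$, whereas direct tuning gives $T^{-(2+\alpha)\zeta}$.

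(iii) For $T\gg\log n$, the best transferable loss is asymptotic to

$$\Gamma(1+\zeta)^2\Big[\Gamma(1+\tfrac\alpha2)\,T\,\Big(\frac{\log n}{2\pi}\Big)^{\alpha/2}\Big]^{-2\zeta}.$$

The leading $O(\log n)$ Hessian eigenvalues of the proxy suffice to attain this law. The lower bounds also cover momentum and all other first-order methods with preset coefficients.

## 1 Introduction

### 1.1 Background and Motivation

In $\mu$Transfer (Yang et al., 2021), hyperparameters are selected on a narrow proxy and reused on a wide target. Ghosh et al. (2025) call the transfer *fast* if reusing them costs much less than the difference between the two tuned losses. Hayou (2025) proved that the optimal learning rate of a linear network converges with width at a fixed horizon.

Two recent papers let the horizon $T$ grow with the width $n$. Sakai and Imaizumi (2026) prove fast transfer of a constant learning rate for $T=o(\sqrt n)$ in a shallow linear network with finitely many eigenvalues. Wen et al. (2026) prove it for $T\asymp n^{\theta}$, $\theta<1/2$, under power-law spectra. They also treat the peak of a fixed-shape schedule for stochastic gradient descent.

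Much more can be gained by tuning the whole schedule. Under a power-law spectrum, a constant step gives loss $T^{-\zeta}$, a schedule designed from the exponent $\zeta$ gives $T^{-2\zeta}$, and a method fitted to the individual eigenvalues gives $T^{-(2+\alpha)\zeta}$ (Velikanov and Yarotsky, 2024). A proxy supplies these eigenvalues with error $O(n^{-1/2})$, so one might hope to transfer the last rate.

Two observations of Sakai and Imaizumi suggest an obstacle. Their finite-width fluctuation contains a random rescaling of the whole kernel. In their counterexample to fast transfer, the tuned learning rate cancels an eigenvalue exactly. A $T$-step schedule can nearly cancel a number of eigenvalues proportional to $T$, and a rescaling moves all of them. This leads to the following question.

> *How much of the benefit of tuning a learning-rate schedule can be obtained from a proxy of width $n$, and which procedure obtains it?*

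### 1.2 This Study

We keep the architecture of Sakai and Imaizumi, allow nonlinear features and an infinite power-law spectrum, and optimize over all ways of using the proxy. We obtain the following results.

- **A sharp horizon for fast transfer.** The threshold is $T_*=\log n/(4\alpha\log\log n)$, both for copying and for the best possible procedure. Beyond $2T_*$, the copied schedule makes the target loss diverge (Theorem 3.1).
- **A joint width–horizon law with its exact constant.** We prove matching bounds on the transferable loss at every horizon (Theorem 3.2), and find its leading constant when $T\gg\log n$ (Theorem 3.3). Matching direct tuning within a constant factor requires a proxy of width exponential in $T$.
- **Finite targets.** For a target of width $N$, the law with $n=N$ is a lower bound for every schedule chosen before initialization, whatever the tuning budget (Theorem 3.4). A proxy of width $N^\theta$ reaches the same loss with asymptotically $\theta^{-\alpha/2}$ times as many steps.

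To our knowledge, these are the first matching bounds for transfer across width that hold over all transfer procedures. Appendix A discusses the sources of our techniques.

## 2 Problem Setup and Transfer Framework

### 2.1 Model and exact loss dynamics

Let $\mathcal H$ be the real separable $L^2$ space of the input distribution, and let $y\in\mathcal H$ be the target function. Let $h_1,h_2,\dots$ be i.i.d. random features in $\mathcal H$ with $\mathbb E\|h_1\|^4<\infty$. The network is

$$f_n(x)=\sqrt s\;V^\top W_1\,(h_1(x),\dots,h_n(x))^\top .$$

The initialization is $\mu$P: $W^{(0)}_{1,ij}\sim\mathcal N(0,n^{-1})$ and $V_i\sim\mathcal N(0,n^{-2})$, all independent of each other and of the features. The *gain* $s\in[1,2]$ is the same at all widths; its role is explained in Section 2.3.

We train $W_1$ by gradient descent on $\frac12\|f_n-y\|^2$, with learning rates $\eta_1,\dots,\eta_T\ge0$. Define

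$$K=\mathbb E\,h_1\otimes h_1,\qquad K_n=\frac1n\sum_{i\le n}h_i\otimes h_i,\qquad \xi_n=n\|V\|^2,$$

$$A_n=s\,\xi_nK_n,\qquad \chi_n=f_n^{(0)}-y .$$

**Proposition 2.1 (Exact dynamics).** *The residual after $T$ steps is $p(A_n)\chi_n$, where $p(\lambda)=\prod_{t\le T}(1-\eta_t\lambda)$. Moreover, $f_n^{(0)}=\sqrt{s\xi_n}\,Z_n$, with $(K_n,Z_n)$ independent of $(s,\xi_n)$. Given $(s,A_n)$, we have $f_n^{(0)}\sim\mathcal N(0,A_n/n)$. Finally,*

$$|\xi_n-1|+\|K_n-K\|_{\rm HS}+\|f_n^{(0)}\|=O_p(n^{-1/2}).$$

Let $\mathcal P_T$ be the set of real polynomials of degree at most $T$ with $p(0)=1$. Any method whose updates are preset linear combinations of past gradients has a residual polynomial in $\mathcal P_T$. Our lower bounds hold on all of $\mathcal P_T$. Our upper bounds use gradient descent with $\eta_t\ge0$.

### 2.2 Infinite-width objectives and spectral assumptions

Dropping the factor $\frac12$, define

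$$\phi_n(p)=\|p(A_n)\chi_n\|^2,\qquad \phi_\infty(p)=\|p(sK)y\|^2,\qquad \Lambda_T=\min_{\mathcal P_T}\phi_\infty .$$

The directly tuned loss $\Lambda_T$ does not depend on $s$.

**Assumption 2.2 (Power-law spectrum).** The positive eigenvalues $\lambda_1>\lambda_2>\cdots$ of $K$ are simple, with unit eigenvectors $u_j$. We have $y\perp\ker K$ and $c_j:=\langle y,u_j\rangle^2>0$. For some $\alpha>1$ and $\zeta>0$,

$$\lambda_j-\lambda_{j+1}\sim\alpha j^{-\alpha-1},\qquad c_j\sim\alpha\zeta\,j^{-\alpha\zeta-1}.$$

Thus $\lambda_j\sim j^{-\alpha}$ and $\sum_{i\ge j}c_i\sim\lambda_j^\zeta$; the prefactors are normalizations. The eigenvalue condition holds for Gaussian linear features with input covariance $\operatorname{diag}(j^{-\alpha})$. It also holds, with $\alpha=2$, for the threshold features $\pi\mathbf 1\{x>w_i\}$ with $x,w_i$ uniform on $[0,1]$.

### 2.3 Transfer rules and transfer quantities

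**Definition 2.3.** A *transfer rule* is a measurable, possibly randomized, map from $(A_n,\chi_n)$ to $\hat p\in\mathcal P_T$. It may depend on $K$, $y$, $n$ and $T$, but not on $s$.

The pair $(A_n,\chi_n)$ determines the outcome of every training run on the proxy. Something must be unknown, since otherwise a rule could output the target's optimum without using the proxy. We hide only the scalar $s$, which we draw uniformly from $[1,2]$, independently of everything else. Our upper bounds hold for each fixed $s$ and use nothing about $(K,y)$ except $(\alpha,\zeta)$. Theorem 3.4 gives a lower bound in which $s$ is known as well.

The *copying rule* outputs a minimizer $p_n$ of $\phi_n$ over $\mathcal P_T$. In the range of Theorem 3.1, with probability tending to one, $p_n$ is unique and comes from a positive schedule (Appendix B.2). Following Ghosh et al. (2025), set

$$a_{n,T}=|\phi_n(p_n)-\Lambda_T|,\qquad c_{n,T}(\hat p)=\phi_\infty(\hat p)-\Lambda_T .$$

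A rule is *fast* if $c_{n,T}(\hat p)=o_p(a_{n,T})$.

## 3 Main results

Throughout, Assumption 2.2 holds, $T=T_n\to\infty$, and $\delta\in(0,1)$ is fixed but arbitrary. We write w.h.p. for "with probability tending to one". The exponent $\omega>0$ below depends only on $(\alpha,\zeta)$.

### 3.1 The critical horizon for fast transfer

**Theorem 3.1 (Sharp horizon).** *Let $T_*=\log n/(4\alpha\log\log n)$.*

1. *If $T\le(1-\delta)T_*$, the copying rule is fast.*
2. *If $(1+\delta)T_*\le T\le n^\omega$, every rule satisfies $a_{n,T}=o_p(c_{n,T}(\hat p))$. In particular, no rule is fast.*
3. *If $(2+\delta)T_*\le T\le n^\omega$, then $\phi_\infty(p_n)\to\infty$ in probability.*

### 3.2 The best transferable loss at growing horizons

The proxy remains useful after fast transfer fails. The next two theorems measure its value, with no upper restriction on $T$.

**Theorem 3.2 (Joint width–horizon law).** *We have $\Lambda_T\asymp T^{-(2+\alpha)\zeta}$. Put*

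$$R_{n,T}=\big(T^2\min\{T,\log n\}^\alpha\big)^{-\zeta}.$$

*There are constants $c,C>0$ such that every rule has $\phi_\infty(\hat p)\ge cR_{n,T}$ w.h.p., and an explicit rule has $\phi_\infty(\hat p)\le CR_{n,T}$ w.h.p.*

**Theorem 3.3 (Exact constant).** *Suppose $T/\log n\to\infty$, and put*

$$\Phi_{n,T}=\Gamma(1+\zeta)^2\Big[\Gamma(1+\tfrac\alpha2)\,T\,\Big(\frac{\log n}{2\pi}\Big)^{\alpha/2}\Big]^{-2\zeta}.$$

*Every rule has $\phi_\infty(\hat p)\ge(1-\delta)\Phi_{n,T}$ w.h.p. There is a rule with $\phi_\infty(\hat p)\le(1+\delta)\Phi_{n,T}$ w.h.p. that uses only $(\alpha,\zeta,\delta,n,T)$ and the largest $O(\log n)$ eigenvalues of $A_n$.*

### 3.3 Finite-width targets

Now let the target be an independently initialized network of width $N=N_n\ge n$.

**Theorem 3.4 (Finite targets).** *Suppose $T\le N^\omega$.*

1. *The upper bounds of Theorems 3.2 and 3.3 hold with $\phi_N$ in place of $\phi_\infty$.*
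2. *We have $\min_{\mathcal P_T}\phi_N=(1+o_p(1))\Lambda_T$.*
3. *If $T/\log N\to\infty$ and $(\hat p,s)$ is independent of the target's initialization, then $\phi_N(\hat p)\ge(1-\delta)\Phi_{N,T}$ w.h.p.*

Part 3 allows full knowledge of the problem and unlimited tuning on full-size replicas.

## 4 Structure of the optimal transferable schedule

This section gives the heuristic behind Theorem 3.3. The proofs do not rely on it.

The learning rates are the reciprocals of the roots of $p$. The proxy locates the leading eigenvalues to relative accuracy $e^{-L}$, where $L\approx\frac12\log n$. No rule can do better, because the proxy reveals $s$ only through the product $s\xi_n$. A root aimed at $\lambda_j$ therefore lowers $\log|p(\lambda_j)|$ by about $L$.

Rescale by $x=L^\alpha\lambda$, and suppose that the roots have density $T\nu(x)$. Between eigenvalues, $\log|p|$ is then about $TU(x)$, where

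$$U(x)=\int_0^\infty\log|1-x/t|\,\nu(t)\,dt .$$

An eigenvalue at $x$ needs $TU(x)/L$ roots of its own to cancel this growth. The eigenvalues have density $Lx^{-1-1/\alpha}/\alpha$. If no root is wasted, we must have

$$U(x)=\alpha\,x^{1+1/\alpha}\,\nu(x). \tag{1}$$

Appendix D solves (1). The solution behaves like $\kappa/(\pi\sqrt x)$ near zero, where

$$\kappa=\Gamma(1+\alpha/2)\,\pi^{-\alpha/2}.$$

The roots of a Chebyshev schedule for the interval $0\le\lambda\le\kappa^{-2}L^{-\alpha}$ behave in the same way. In effect, the proxy lowers the top eigenvalue to $\kappa^{-2}L^{-\alpha}$. Optimizing the smallest roots then gives the loss

$$\Psi(L,T)=\Gamma(1+\zeta)^2(\kappa^2T^2L^\alpha)^{-\zeta},\qquad\text{and}\qquad\Psi(\tfrac12\log n,T)=\Phi_{n,T}.$$

## 5 Implications for mechanisms of transfer

**Tuning can overfit the proxy.** The single-eigenvalue counterexample of Sakai and Imaizumi is exceptional for constant learning rates. For schedules, its mechanism operates on every spectrum satisfying Assumption 2.2. The proxy's optimum spends one root on each leading eigenvalue, which helps only if that eigenvalue is known very precisely. The transferable schedule repeats the corresponding learning rate about $TU(x)/L$ times.

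**Leading Hessian eigenvalues suffice.** Noci et al. (2024) relate transfer to the consistency of leading Hessian eigenvalues across widths. Here the nonzero Hessian eigenvalues are those of $A_n$. Given the two exponents, the largest $O(\log n)$ of them are as useful, to leading order, as the whole proxy.

**Small proxies give a constant fraction of the possible speedup.** We have $\Phi_{N^\theta,\,\theta^{-\alpha/2}T}=\Phi_{N,T}$. For example, when $\alpha=2$, a proxy of width $\sqrt N$ needs asymptotically twice as many steps as the best schedule obtainable from full-size replicas.

## 6 Conclusion

We determined the critical horizon for fast transfer of schedules, the order of the best transferable loss at all horizons, and its constant at long horizons. The analysis assumes frozen features, exact gradients and unrestricted step sizes. It does not cover methods that adapt to the target during training. Whether a logarithmic law persists under feature learning or gradient noise remains open.

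## Appendix A Additional related work

**Schedules.** Bordelon and Mori (2026) and Li et al. (2026) optimize schedules for stochastic gradient descent in power-law models. For exact gradients, Velikanov and Yarotsky (2024) establish the worst-case rates $T^{-2\zeta}$ for predefined methods and $T^{-(2+\alpha)\zeta}$ for conjugate gradients, building on work of Nemirovskiy and Polyak and of Hanke. They note that the latter rate needs very accurate roots. The upper bound on $\Lambda_T$ is thus known. We need the lower bound for each spectrum satisfying Assumption 2.2, and prove it here.

**Polynomials on perturbed spectra.** Greenbaum (1989) used polynomials that are small on short intervals around the eigenvalues to analyze rounding errors. Musco et al. (2018) proved degree lower bounds for such polynomials on specially constructed spectra. Kelner et al. (2022) treat well-separated clusters. Repeating roots at outlying eigenvalues is an old idea in this literature; see Jennings (1977). We know of no earlier sharp asymptotics for a power-law spectrum known to finite precision.

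**Analytic tools.** Logarithmic potentials are standard in the analysis of Krylov methods (Driscoll et al., 1998; Beckermann and Kuijlaars, 2001). Scaling limits of polynomial extremal problems at an endpoint appear in Lubinsky (2008). In the variable $x^{-1/\alpha}$, equation (1) is a Robin–Neumann problem in a wedge. Reducing such a problem to a difference equation is classical for waves on a sloping beach (Peters, 1952).

## Appendix B Basic properties and finite-width fluctuations

Unsubscripted $c,C$ denote positive constants independent of $n$. Exponents in $T^{\pm C}$ depend only on $(\alpha,\zeta)$. Deterministic estimates are asserted for large $n$. We write $|S|$ for the Lebesgue measure of a set and $|\rho|$ for the mass of a measure.

### B.1 Proof of Proposition 2.1

Let $H:\mathbb R^n\to\mathcal H$ map $e_i$ to $h_i$. Then $f_n=\sqrt s\,HW_1^\top V$. At residual $\chi$, the gradient is $\sqrt s\,V(H^*\chi)^\top$. Step $t$ therefore multiplies the residual by $I-\eta_ts\|V\|^2HH^*=I-\eta_tA_n$.

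The vector $g=\sqrt n\,(W_1^{(0)})^\top V/\|V\|$ is standard Gaussian and independent of $(s,V,H)$. Taking $Z_n=Hg/n$ gives the distributional claims. The last bound follows from second moments, since $n\xi_n$ is chi-squared with $n$ degrees of freedom and $\mathbb E\|K_n-K\|_{\rm HS}^2\le\mathbb E\|h_1\|^4/n$. ∎

### B.2 Regular spectral measures

The *spectral measure* $\mu$ of a pair $(A,\chi)$ satisfies $\|p(A)\chi\|^2=\int p^2d\mu$. For a general pair with $A\succeq0$ compact, we again write $\lambda_j$ and $c_j$ for the decreasing eigenvalues and their weights.

A sequence of such measures, indexed by $n$, is *regular* if the four ratios

$$j^\alpha\lambda_j,\qquad \frac{\lambda_j-\lambda_{j+1}}{\alpha j^{-\alpha-1}},\qquad \frac{c_j}{\alpha\zeta j^{-\alpha\zeta-1}},\qquad j^{\alpha\zeta}\mu([0,\lambda_j])$$

stay between two positive constants for $j\le T^6$, and tend to $1$ along every sequence $j_n\to\infty$ with $j_n\le T^6$. Regularity is preserved by decreasing $T$, and by dilations with factors tending to $1$.

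**Lemma B.1.** *There is $B=B(\alpha,\zeta)$ such that any sequence with $A\succeq0$ and $\|A-K\|_{\rm HS}+\|\chi+y\|\le T^{-B}$ has regular spectral measures. Their first $T^6$ weights are uniformly $1+o(1)$ times those of $(K,y)$.*

*Proof.* For $j\le T^6+1$, the gaps and weights of $(K,y)$ are at least $T^{-C}$. By the inequalities of Weyl and Davis–Kahan, these eigenvalues and their eigenprojections move by at most $T^{C-B}$. The same holds for the weights and for $\mu([0,\lambda_j])=\|\chi\|^2-\sum_{i<j}c_i$. Take $B$ large. ∎

The lemma applies to every sequence in this neighborhood. Hence conclusions about regular sequences hold uniformly over the neighborhood. We take $\omega<1/(2B)$. Then, for $T\le n^\omega$, the pairs $(A_n/s,\chi_n)$, $(A_n/s,-y)$, $(K_n,\chi_n)$ and $(K_n,-y)$ all lie in it w.h.p.

For regular $\mu$, the minimizer $p$ of $\int p^2d\mu$ over $\mathcal P_T$ is unique, and it satisfies

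$$\int\lambda\,p(\lambda)r(\lambda)\,d\mu=0\qquad(\deg r\le T-1). \tag{2}$$

It is therefore the degree-$T$ orthogonal polynomial of $\lambda\,d\mu$. Its roots are positive. By Cauchy interlacing, its $k$-th largest root is at most $\lambda_k$.

**Lemma B.2.** *Let $\mu$ be regular, and let $p$ be real with $\deg p\le T$. Put*

$$\phi^\circ(p)=\sum_{j\le T^6}c_jp(\lambda_j)^2,\qquad \Sigma=[0,\lambda_{T^3}]\cup\{\lambda_j:j<T^3\}.$$

*(a) On $\Sigma$ we have $|p|\le T^C\phi^\circ(p)^{1/2}$. If $p(0)=1$, then $|p(\lambda_j)|\ge\frac12$ for some $j\in[T^3,T^6]$.*

*(b) For $z\in\mathbb C$, we have $|p(z)|\le C^T(1+T^\alpha|z|)^T\phi^\circ(p)^{1/2}$.*

*Proof.* Let $I=[0,\lambda_{T^3}]$. Every point of $I$ is within $CT^{-3}|I|$ of some $\lambda_j$ with $T^3\le j\le T^6$. Markov's inequality gives $\max_I|p'|\le2T^2|I|^{-1}\max_I|p|$. Hence $\max_I|p|$ is at most twice the maximum over these nodes. Since $c_j\ge T^{-C}$ for $j\le T^6$, (a) follows.

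For (b), interpolate at $\lambda_T,\dots,\lambda_{2T}$. The Lagrange numerators are at most $(|z|+CT^{-\alpha})^T$. The denominator at $\lambda_j$ is at least $(cT^{-\alpha-1})^T(j-T)!\,(2T-j)!\ge(c'T^{-\alpha})^T$. ∎

### B.3 Uncertainty in the scale

**Lemma B.3.** *Let $\mathcal S$ be a set determined measurably by the output of a rule, with $|\mathcal S|\le n^{-1/2}/\log n$. Then $s\notin\mathcal S$ w.h.p. If $\mathcal S$ is instead independent of $\xi_n$, then $\xi_n\notin\mathcal S$ w.h.p.*

*Proof.* By Stirling's formula, the density of $\xi_n$ is at most $C\sqrt n$. This gives the second claim.

For the first, the output depends only on $u=s\xi_n$ and on variables independent of $(s,\xi_n)$. Condition on those variables. The joint density of $(s,u)$ is at most $C\sqrt n$. Hence $\mathrm P(s\in\mathcal S)\le\mathrm P(u>4)+4C/\log n\to0$. ∎

## Appendix C Proof of the sharp-horizon theorem

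In this appendix, $\mu$ is the spectral measure of $(K,y)$ and $p_\infty$ is its optimal polynomial. Norms and inner products of polynomials are those of $L^2(\mu)$. For $q(\lambda)=\hat p(s\lambda)$, equation (2) gives $c_{n,T}(\hat p)=\|q-p_\infty\|^2$.

### C.1 Stability of the tuned loss

**Lemma C.1.** *If $A\succeq0$ and $\Delta=\|A-K\|_{\rm HS}+\|\chi+y\|\le T^{-B}$, then*

$$\Big|\min_{\mathcal P_T}\|p(A)\chi\|^2-\Lambda_T\Big|\le T^C\Delta .$$

*Proof.* Put $E=A-K$ and $f=\chi+y$. Consider the path $(A_t,\chi_t)=(K+tE,-y+tf)$ for $0\le t\le1$. The minimizer $p$ is smooth in $t$. By the envelope theorem, in an eigenbasis of $A_t$ the minimum has derivative

$$2\langle p(A_t)^2\chi_t,f\rangle+\sum_{i,j}\chi_{t,i}\,\chi_{t,j}\,E_{ij}\;p^2[\lambda_i,\lambda_j].$$

Here the brackets denote divided differences, and $\lambda_i,c_i$ refer to $(A_t,\chi_t)$.

By Lemma B.2(a), $|p|\le T^C$ on $\Sigma$. By Cauchy–Schwarz, it suffices to bound each divided difference by $T^C$. If both points lie in $[0,\lambda_{T^3}]$, use Markov's inequality. If they are distinct and one exceeds $\lambda_{T^3}$, use the gap bound.

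In the remaining case $i=j<T^3$, apply (2) with $r(\lambda)=(p(\lambda)-p(\lambda_i))/(\lambda-\lambda_i)$. This gives

$$c_i\lambda_i\,p(\lambda_i)p'(\lambda_i)=-\sum_{j\ne i}c_j\lambda_j\,p(\lambda_j)r(\lambda_j).$$

The right side is at most $T^C$ in absolute value, by the gap bound. Hence $|(p^2)'(\lambda_i)|\le T^C$. ∎

Consequently,

$$a_{n,T}=O_p(T^Cn^{-1/2})\qquad(T\le n^\omega). \tag{3}$$

### C.2 Proof of Theorem 3.1, part 1

Put $A=A_n/s$ and $\varepsilon=n^{-1/4-\delta/5}$. In this range, $C^TT^{\alpha T}\le n^{(1-\delta)/4+o(1)}$. Apply Lemma B.2(b) and Cauchy's formula for $r(A)$ and $r(K)$ on the circle $|z|=2\lambda_1$. W.h.p., for all $r$ of degree at most $T$,

$$\|(r(A)-r(K))y\|+\|r(A)f_n^{(0)}\|\le\varepsilon\|r\|. \tag{4}$$

Thus $\langle r,\tilde r\rangle_n:=\langle r(A)\chi_n,\tilde r(A)\chi_n\rangle$ differs from $\langle r,\tilde r\rangle$ by at most $3\varepsilon\|r\|\|\tilde r\|$.

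Let $q=p_n(s\,\cdot)$ and $d=q-p_\infty$. Optimality gives $\|q\|=O(1)$ and $\langle p_\infty,d\rangle=\langle q,d\rangle_n=0$. Therefore $\|d\|^2=\langle q,d\rangle\le C\varepsilon\|d\|$. It follows that

$$c_{n,T}(p_n)=O(\varepsilon^2),\qquad \|p_\infty\|_n^2-\phi_n(p_n)=\|d\|_n^2=O(\varepsilon^2).$$

Expanding $\|p_\infty\|_n^2$ and using (4), we get

$$\phi_n(p_n)-\Lambda_T=\big(\|p_\infty(A)y\|^2-\Lambda_T\big)-2\langle p_\infty(A)^2y,f_n^{(0)}\rangle+O(\varepsilon^2).$$

Given $(s,A)$, the first term is constant. The second is Gaussian with variance $4sn^{-1}\langle y,Ap_\infty(A)^4y\rangle$. By Lemma B.2(a), applied to $(A,-y)$, this variance is at least $n^{-1}T^{-C}$ w.h.p. Hence $a_{n,T}\ge n^{-1/2-o(1)}$ w.h.p. Since $\varepsilon^2=n^{-1/2-2\delta/5}$, the copying rule is fast. ∎

### C.3 Proof of Theorem 3.1, parts 2 and 3

Write $q(\lambda)=\hat p(s\lambda)=\prod_{k\le T}(1-\lambda/\theta_k)$, with $\theta_k\in\mathbb C\cup\{\infty\}$. Fix $\epsilon>0$, small in terms of $\delta$. Put

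$$J=\lceil\min\{T,\log n\}^{1-\epsilon}\rceil,\qquad b_j=(\lambda_j+\lambda_{j+1})/2 .$$

Call $q$ *tight* if, for both $j=1$ and $j=J$, at most $j$ of the $\theta_k$ have modulus above $b_j$.

*Case 1: $q$ is not tight.* Let $j$ violate the condition. Choose a conjugation-invariant multiset $\Theta$ of $j+1$ or $j+2$ roots of modulus above $b_j$, and set

$$r(\lambda)=q(\lambda)\,\frac{\prod_{i\le j}(1-\lambda/\lambda_i)}{\prod_{\theta\in\Theta}(1-\lambda/\theta)} .$$

This real polynomial has degree at most $T-1$ and vanishes at $\lambda_1,\dots,\lambda_j$. On $[0,\lambda_{j+1}]$, the fraction is positive and each of its linear factors has modulus in $[c/j,2]$. The fraction therefore lies in $[D^{-1},D]$ there, with $D=(CJ)^{CJ}=n^{o(1)}$.

By Lemma B.2(a), $I:=\sum_{i>j}c_i\lambda_iq(\lambda_i)^2\ge T^{-C}$. By (2), we have $\langle q-p_\infty,\lambda r\rangle\ge I/D$. Also $\|\lambda r\|^2\le\lambda_1D^2I$. Cauchy–Schwarz gives

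$$c_{n,T}(\hat p)\ge I/(\lambda_1D^4)\ge T^{-C}n^{-o(1)}. \tag{5}$$

*Case 2: $q$ is tight.* At least $T-J$ factors of $q(\lambda_1)$ have modulus at least $\lambda_1/b_J-1\ge cJ^\alpha$. All but at most one of the others have modulus at least $\lambda_1/b_1-1>0$.

For each root $\vartheta$ of $\hat p$ and each $t\le\frac12$, the set $\{s\in[1,2]:|1-s\lambda_1/\vartheta|\le t\}$ has measure at most $Ct$. By Lemma B.3, w.h.p. every factor of $q(\lambda_1)$ therefore has modulus at least $n^{-1/2}/(CT\log n)$.

We have $J=o(T)$ and $\log J=(1-\epsilon+o(1))\log\log n$. So, outside an event of vanishing probability, tightness implies

$$q(\lambda_1)^2\ge n^{-1+(1-2\epsilon)T/(2T_*)}. \tag{6}$$

To bound $p_\infty(\lambda_1)$, apply (2) with $r=\prod_{i=2}^T(1-\lambda/\lambda_i)$. This polynomial is bounded by $1$ on $[0,\lambda_T]$, and $|r(\lambda_1)|\ge c^T(T!)^\alpha$. For $T\ge(1+\delta)T_*$, we obtain

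$$|p_\infty(\lambda_1)|\le C^TT^{-\alpha T}\le n^{-1/4}.$$

Now $c_{n,T}(\hat p)\ge c_1(q(\lambda_1)-p_\infty(\lambda_1))^2$. By (6), this is at least $n^{-1/2+\delta/4}$, and it is at least $1$ when $T\ge\log n$.

Comparing these bounds and (5) with (3) proves part 2, provided $\omega$ is small enough.

For the copying rule, interlacing and Weyl's inequality show that $q$ is tight w.h.p. Since $\phi_\infty(p_n)\ge c_1q(\lambda_1)^2$, the bound (6) proves part 3. ∎

## Appendix D The limiting distribution of roots

Put $\gamma=1/\alpha$, $\beta=\frac12+\frac\gamma4$ and $\beta'=\frac12+\frac\gamma2$. Then $\frac12<\beta<\beta'<1$. For a measure $\rho$ on $(0,\infty)$, write $U^\rho(z)=\int\log|1-z/t|\,d\rho(t)$. We use the classical integrals

$$\int_0^\infty x^{z-1}\log|1-x|\,dx=\frac\pi z\cot\pi z\qquad(-1<\operatorname{Re}z<0), \tag{7}$$

$$\int_0^\infty\log|1-z/t|\;t^{-1/2}\,dt=2\pi|\operatorname{Im}\sqrt z|\qquad(z\in\mathbb C). \tag{8}$$

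### D.1 Solution of the balance equation

**Lemma D.1.** *Equation (1) has a solution $\nu$ that is a positive continuous probability density on $(0,\infty)$. It satisfies*

$$\nu(t)=\frac{\kappa}{\pi\sqrt t}+O(t^{\beta'-1})\quad(t>0),\qquad U(x)=\log x+O(1)\quad(x\ge1).$$

*In particular, $0<U(x)\le Cx^{\beta'}$ for all $x>0$.*

*Proof.* Let $z_0=\gamma/2-1/4$. For $-\frac12<\operatorname{Re}z<\gamma$, define

$$G(z)=\exp\int_0^\infty\frac{\cosh((z-z_0)t)-\cosh(z_0t)}{2t\sinh(\gamma t/2)\cosh(t/4)}\,dt,\qquad M(z)=\pi^{\alpha z}\,\Gamma(1-\alpha z)\,G(z).$$

Consider the symmetric infinitely divisible law with Lévy density $[4|t|\sinh(\gamma|t|/2)\cosh(t/4)]^{-1}$. Let $Y$ have this law, exponentially tilted with parameter $-z_0$. By the Lévy–Khintchine formula, $G(z)=\mathbb Ee^{zY}$.

Let $\mathsf E$ be an independent standard exponential variable, and let $\nu$ be the density of $\pi^\alpha\mathsf E^{-\alpha}e^Y$. It is positive and continuous, and $M(z)=\int t^z\nu(t)\,dt$.

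For $|b|<\frac14$, we have $\int_0^\infty\cosh(bt)/\cosh(t/4)\,dt=2\pi/\cos(2\pi b)$. Integrating in $b$ gives, for $-\frac12<\operatorname{Re}z<0$,

$$\frac{G(z+\gamma)}{G(z)}=\exp\int_0^\infty\frac{\sinh((z+\frac14)t)}{t\cosh(t/4)}\,dt=-\cot\pi z .$$

Hence

$$\alpha M(z+\gamma)=\frac\pi z\cot(\pi z)\,M(z). \tag{9}$$

The left side is the Mellin transform of $\alpha x^{1+\gamma}\nu(x)$. By (7) and Fubini's theorem, the right side is that of $U$. Both functions are continuous, so (1) holds.

Equation (9) continues $M$ meromorphically to $-\frac12-\gamma<\operatorname{Re}z<\gamma$. Its only pole there is at $-\frac12$. Since $G(\gamma-\frac12)=G(2z_0)=1$, the residue is

$$\frac{\alpha M(\gamma-\frac12)}{2\pi^2}=\frac{\alpha\,\pi^{1-\alpha/2}\,\Gamma(\alpha/2)}{2\pi^2}=\frac\kappa\pi .$$

The Gamma factor and (9) show that $M$ decays exponentially as $|\operatorname{Im}z|\to\infty$, uniformly on closed substrips. We may therefore shift the contour in

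$$\nu(t)=\frac1{2\pi i}\int M(z)\,t^{-z-1}\,dz .$$

Shifting to $\operatorname{Re}z=-\beta'$ gives the expansion of $\nu$. Shifting to $\operatorname{Re}z=\gamma/2$ gives $\nu(t)=O(t^{-1-\gamma/2})$. Hence

$$U(x)-\log x=\int(\log|1-t/x|-\log t)\,\nu(t)\,dt$$

is bounded for $x\ge1$. The last claim follows from (1) and these two estimates. ∎

The function $\sqrt t\,\nu(t)$ extends to a positive continuous function on $[0,\infty)$. So $\nu(x')/\nu(x)$ and $U(x')/U(x)$ tend to $1$ as $x'/x\to1$, uniformly for bounded $x$.

### D.2 A perturbation that provides slack

**Lemma D.2.** *Let $Q_b(x)=\int_b^1\log|1-x/t|\;t^{\beta-1}dt$. There are $x_0\in(0,\frac14]$ and $c_0,C_0>0$, depending only on $\alpha$, such that for $0\le b\le x_0$,*

$$Q_b(x)\le-c_0\,x(x+b)^{\beta-1}\quad(0<x\le x_0),\qquad Q_b(x)\le C_0U(x)-c_0\quad(x\ge x_0).$$

*Proof.* If $x\le2b$, the integrand is nonpositive, and the range $2b\le t\le4b$ contributes at most $-cxb^{\beta-1}$.

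If $2b\le x\le x_0$, then (7) gives $Q_b(x)\le Q_0(x)=\frac\pi\beta\cot(\pi\beta)\,x^\beta+O(x)$. Here $\cot\pi\beta<0$, so it suffices to take $x_0$ small.

For $x\ge x_0$, use $Q_b(x)\le C\log(2+x)$ and $U(x)\ge c\log(2+x)$. ∎

### D.3 The extremal problem at the origin

Let $J_\zeta$ be the Bessel function, with positive zeros $w_k=\pi k+O(1)$. Put

$$\mathcal J(w)=\Gamma(1+\zeta)(2/w)^\zeta J_\zeta(w)=\prod_{k\ge1}(1-w^2/w_k^2).$$

On the real line, $\mathcal J(w)^2\le C(1+|w|)^{-2\zeta-1}$.

We use the reproducing-kernel bound in the homogeneous de Branges space of index $\zeta-1$ (de Branges, 1968; Holt and Vaaler, 1996, Section 5). It states that, for $\zeta>0$, every even entire function $F$ of exponential type at most $\sigma$ with $F(0)=1$ satisfies

$$\int_0^\infty|F(w)|^2\,d(w^{2\zeta})\ge\Gamma(1+\zeta)^2(2/\sigma)^{2\zeta}. \tag{10}$$

Equality holds for $F(w)=\mathcal J(\sigma w)$.

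Let $\mu$ be regular and $T\ge L\to\infty$. Let $\tilde\mu$ be the image of $(4\kappa^2T^2L^\alpha)^\zeta\mu$ under the map $\lambda\mapsto w=2\kappa T\sqrt{L^\alpha\lambda}$. An atom at $w$ has index $j\asymp L(T/w)^{2\gamma}$. Regularity gives three facts.

- For each fixed $w>0$, we have $\tilde\mu([0,w])\to w^{2\zeta}$.
- For $w\ge1$, we have $\tilde\mu([0,w])\le Cw^{2\zeta}$.
- For fixed $c>0$, the atoms in $[c,T^{\gamma/3}]$ have index below $T^6$, spacing $\asymp w/j=o(1)$, and mass $\asymp w^{2\zeta}/j$.

## Appendix E Lower bound under an uncertain scale

**Proposition E.1.** *Let $\mu$ be regular, $T\ge L\to\infty$, and $\delta\in(0,1)$. For large $n$, every $p\in\mathcal P_T$ satisfies*

$$\Big|\Big\{s\in[\tfrac12,2]:\ \phi^\circ(p(s\,\cdot))\le(1-\delta)\Psi(L,T)\Big\}\Big|\le e^{-(1-\delta)L}.$$

*Proof.* Suppose this fails along a subsequence. Intersect the set with a suitable closed interval of length $1/L$, and dilate $p$ by a point of the intersection. We obtain a compact set $S\subset[1-2/L,1+2/L]$ such that

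$$1\in S,\qquad |S|\ge e^{-(1-\delta/2)L},\qquad \phi^\circ(p(s\,\cdot))\le(1-\delta)\Psi(L,T)\quad(s\in S). \tag{11}$$

Put $P(z)=p(z/L^\alpha)$. Let $x_j=L^\alpha\lambda_j$ for $j\le T^3$, and $x_j=x_{T^3}(T^3/j)^\alpha$ for $j>T^3$. By Lemma B.2(a), applied to each $p(s\,\cdot)$,

$$|P|\le T^C\quad\text{on the compact set }\ \mathcal E=\{0\}\cup\bigcup_jx_jS. \tag{12}$$

We will construct a measure on $\mathcal E$ whose potential bounds $\log|P|$.

*Step 1: a continuous measure.* Fix a small $\tau>0$ with $C_0\tau<\delta/4$. Constants below may depend on $\tau$. Let $j_0=\lceil\tau L\rceil$ and $R=x_{j_0}$, so that $R\to\tau^{-\alpha}$. Define

$$d\rho_0=\big(\nu(t)\mathbf 1_{t\le R}-\tau t^{\beta-1}\mathbf 1_{t\le1}\big)\,dt .$$

This measure is positive for small $\tau$, because $\nu(t)\ge ct^{-1/2}$ on $(0,1]$. Its mass is arbitrarily close to $1$ for small $\tau$.

For $0<x\le2R$, the removed tail $t>R$ has nonpositive potential. Lemma D.2 therefore gives

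$$U^{\rho_0}(x)\ge(1-C_0\tau)U(x)+c_0\tau\min\{x^\beta,1\}\qquad(0<x\le2R). \tag{13}$$

The density of $\rho_0$ differs from $\kappa/(\pi\sqrt t)$ by $O(t^{\beta-1})$ on $(0,\infty)$. So (8) gives

$$U^{\rho_0}(z)\le2\kappa|\operatorname{Im}\sqrt z|+C|z|^\beta\qquad(z\in\mathbb C). \tag{14}$$

*Step 2: discretization.* Let $m_j=\rho_0((x_{j+1},x_j])$ and $\rho_1=\sum_{j\ge j_0}m_j\delta_{x_j}$. Uniformly for $j\ge j_0$, we have $x_j-x_{j+1}\sim\alpha x_j/j\sim\alpha x_j^{1+\gamma}/L$. Thus (1) gives

$$m_j\le(1+o(1))\,U(x_j)/L\le Cx_j^{\beta'}/L. \tag{15}$$

For $0<|z|\le2R$, let $x_j$ be the point nearest to $|z|$ among those with $j\ge j_0$. Then $j\asymp L|z|^{-\gamma}$. We claim that, uniformly in $z$,

$$U^{\rho_1}(z)=U^{\rho_0}(z)+m_j\log|1-z/x_j|+o(1)|z|^\beta. \tag{16}$$

Put $\bar m=|z|^{\beta'}/L$. We have $|\partial_t\log|1-z/t||\le|z|/(t\,|t-|z||)$. For $|i-j|\ge3$, moving the mass of the cell $(x_{i+1},x_i]$ to $x_i$ therefore changes the potential by at most

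$$\frac{Cm_ix_j}{i\,|x_i-x_j|}\le C\bar m\times\begin{cases}(j/i)^{\alpha\beta'}/(i-j),&i>j,\\[2pt] 1/i+1/(j-i),&i<j.\end{cases}$$

These bounds sum to $O(\bar m\log j)$.

Now let $|i-j|\le2$. Such a cell has length $\asymp x_j/j$, and the density of $\rho_0$ on it is $O(\bar mj/x_j)$. Since $|1-|z|/t|\le|1-z/t|\le C$ there, the cell contributes $O(\bar m\log j)$ to $U^{\rho_0}(z)$. For $i\ne j$, its atom contributes $O(\bar m\log j)$ to $U^{\rho_1}(z)$, because $c/j\le|1-z/x_i|\le C$.

Finally, $\log j\le\log L+\log^+(1/|z|)+C$ and $\beta'>\beta$. So $\bar m\log j=o(1)|z|^\beta$, which proves (16).

*Step 3: averaging over the scale.* Let $\rho$ be the average over $s\in S$ of the dilations of $\rho_1$ by $s$. It is supported in $\mathcal E\cap[0,R(1+2/L)]$, and

$$U^\rho(z)=\frac1{|S|}\int_SU^{\rho_1}(z/s)\,ds .$$

Let $0<x\le R(1+3/L)$. For $s\in S$, the point $x_j$ nearest to $x/s$ equals $x(1+o(1))$. Its index takes $O(Lx^{-\gamma})$ values as $s$ varies. So the set of $s\in S$ with $|1-x/(sx_j)|\le e^{-u}$ has measure at most $CLx^{-\gamma}e^{-u}$. Integrating in $u\ge0$ and using (11), we get

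$$\frac1{|S|}\int_S\log^+\frac1{|1-x/(sx_j)|}\,ds\le(1-\delta/2)L+\log(CLx^{-\gamma}).$$

Combining this with (13), (15) and (16) gives

$$U^\rho(x)\ge\big(\delta/2-C_0\tau-o(1)\big)U(x)+\big(c_0\tau-o(1)\big)\min\{x^\beta,1\}\ge0 .$$

Since $U^\rho(z)\ge U^\rho(|z|)$, the potential is nonnegative on a complex neighborhood of $\operatorname{supp}\rho$.

The function $\log|P|-(T/|\rho|)U^\rho$ is subharmonic off $\operatorname{supp}\rho$ and bounded above near infinity. By (12), its upper limits at $\operatorname{supp}\rho$ are at most $C\log T$. The maximum principle gives

$$\log|P(z)|\le C\log T+(T/|\rho|)\,U^\rho(z)\qquad(z\in\mathbb C).$$

Put $F(w)=P(w^2/(2\kappa T)^2)$ and $r=T^{\gamma/3}$. Fix $\sigma>1$, and take $\tau$ small enough that $\liminf\sigma|\rho|>1$. We have $T(r/T)^{2\beta}\le1$. So (14)–(16) yield

$$|F(w)|\le T^Ce^{\sigma|\operatorname{Im}w|}\qquad(|w|\le r). \tag{17}$$

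*Step 4: removing the factor $T^C$.* Let $\tilde\mu^\circ$ be the part of $\tilde\mu$ carried by the atoms with $j\le T^6$. By (11),

$$\int F^2d\tilde\mu^\circ\le(1-\delta)\,4^\zeta\,\Gamma(1+\zeta)^2. \tag{18}$$

On the upper half-disc of radius $r$, consider $g(w)=F(w)e^{i\sigma w}(w+i)^{-k}$. For a large fixed integer $k$, (17) gives $|g|\le\frac12$ where $|w|\ge r/2$. Hence $m=\max_{[-r,r]}|g|$, which is at least $|g(0)|=1$, is attained at some $v\in[0,r/2]$. By the maximum principle and conjugation symmetry,

$$|F(w)|\le m\,(1+|w|)^k\,e^{\sigma|\operatorname{Im}w|}\qquad(|w|\le r). \tag{19}$$

We have $|F(v)|\asymp m(1+v)^k$. Cauchy's estimate and (19) therefore give a constant $\epsilon>0$ such that $|F|\ge|F(v)|/2$ on $[v+\epsilon/2,v+\epsilon]$. By Appendix D.3, this interval has $\tilde\mu^\circ$-mass at least $c/(1+v)$. Thus (18) forces $m=O(1)$.

By (19) and Montel's theorem, a subsequence of $F$ converges locally uniformly. The limit $F_\infty$ is even, entire, of exponential type at most $\sigma$, and equal to $1$ at $0$. Passing to the limit in (18) on compact subsets of $(0,\infty)$ gives

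$$\int_0^\infty F_\infty^2\,d(w^{2\zeta})\le(1-\delta)\,4^\zeta\,\Gamma(1+\zeta)^2 .$$

This contradicts (10) when $\sigma^{-2\zeta}>1-\delta$. ∎

## Appendix F Construction of transferable schedules

In this appendix, $\mu$ is regular, $L\to\infty$, and $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ are estimates of its leading atoms. The polynomials we construct have positive roots. They therefore define gradient descent schedules, padded with zero steps if necessary.

### F.1 A schedule of optimal order

**Proposition F.1.** *Suppose $T\ge L$ and $|1-\lambda_j/\hat\lambda_j|\le e^{-L}$ for $j\le L$. Then a schedule determined by the estimates and $(\alpha,\zeta,L,T)$ has $\int p^2d\mu\le C(T^2L^\alpha)^{-\zeta}$.*

*Proof.* Let $k=\lfloor\zeta\rfloor+1$, and let $m$ be the largest odd integer at most $T/k$. Define a polynomial $q$ by

$$q(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^k .$$

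It has positive roots, degree at most $T/2$, and $q(0)=1$. On $[0,1]$, we have $q(x)^2\le\min\{1,(m^2x)^{-k}\}$. For $x\ge1$, the extremal property of Chebyshev polynomials gives $|q(x)|\le(4x)^{\deg q}$.

Put $D=3\alpha+1$, $J=\lfloor L/(8D)\rfloor$ and $t_0=2\hat\lambda_J$. Define

$$p(\lambda)=q(\lambda/t_0)\prod_{j\le J}(1-\lambda/\hat\lambda_j)^{k_j},\qquad k_j=\Big\lceil\frac{DT}L\log\frac{eJ}j\Big\rceil .$$

Since $\sum_jk_j\le4DTJ/L\le T/2$, we have $p\in\mathcal P_T$.

On $[0,t_0]$, we have $|p(\lambda)|\le|q(\lambda/t_0)|$. Regularity gives $\mu([0,x])\le Cx^\zeta$ for $x\ge t_0/m^2$. Since $k>\zeta$, this interval contributes $O((t_0/m^2)^\zeta)$, which is the required order.

If $\lambda_j>t_0$, then $j<J$. For large $n$, regularity gives $4\lambda_j/t_0\le(eJ/j)^{3\alpha}$. Hence

$$|p(\lambda_j)|\le(4\lambda_j/t_0)^Te^{-Lk_j}\le e^{-T}.$$

These atoms therefore contribute a negligible amount. ∎

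### F.2 A schedule with the optimal constant

**Proposition F.2.** *Suppose $T/L\to\infty$, $\delta\in(0,1)$, and $|1-\lambda_j/\hat\lambda_j|\le e^{-(1+\delta)L}$ for $j\le L^2$. Then a schedule determined by $(\alpha,\zeta,\delta,L,T)$ and the first $O(L)$ estimates has $\int p^2d\mu\le(1+\delta)\Psi(L,T)$ for large $n$.*

*Proof.* For each small $\tau>0$, we construct a polynomial of degree at most $(1+4\tau)T$ with loss at most $(1+o(1))\Psi(L,T)$. Applying the construction at horizon $\lfloor T/(1+4\tau)\rfloor$ then proves the proposition.

*Step 1: the root density.* Take $\tau\le\min\{\delta/8,\delta/(4C_0)\}$. Put $\nu_\tau(t)=\nu(t)+\tau t^{\beta-1}\mathbf 1_{t\le1}$. For small $b>0$, let $\rho$ have density $\kappa/(\pi\sqrt t)$ on $(0,b]$ and density $\nu_\tau$ on $(b,\infty)$. By (8), for $x>0$,

$$U^\rho(x)=\int_b^\infty\log|1-x/t|\Big(\nu(t)-\frac\kappa{\pi\sqrt t}\Big)dt+\tau Q_b(x). \tag{20}$$

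By Lemma D.1, the integral is $O(xb^{\beta'-1})$ for $x\le b/2$ and $O(x^{\beta'})$ otherwise. In both cases it is $O(x(x+b)^{\beta'-1})$. Since $\beta'>\beta$, Lemma D.2 gives $x_*=x_*(\tau)>0$ such that, for all $b\le x_*/2$,

$$U^\rho(x)\le-c_0\tau x/2\qquad(0<x\le x_*). \tag{21}$$

For $x\ge x_*$, the same lemmas give $U^\rho(x)\le(1+C_0\tau)U(x)+Cb^{\beta'}\log(ex/b)$. Fix $b$ so small that $|\rho|\le1+3\tau$ and

$$U^\rho(x)\le(1+\delta/2)\,U(x)\qquad(x\ge x_*). \tag{22}$$

*Step 2: the polynomial.* Put $\theta_k=(w_k/(2\kappa T))^2$, $t_j=(L/j)^\alpha$ and $\hat x_j=L^\alpha\hat\lambda_j$. Define $p(\lambda)=P(L^\alpha\lambda)$, where

$$P(x)=\prod_{\theta_k\le b}\Big(1-\frac x{\theta_k}\Big)\prod_{t_j>b}\Big(1-\frac x{\hat x_j}\Big)^{k_j},\qquad k_j=\Big\lceil\frac TL\,\alpha\,t_j^{1+\gamma}\,\nu_\tau(t_j)\Big\rceil .$$

By (1), we have $k_j\ge TU(t_j)/L$.

Let $\rho_n$ be the counting measure of the roots of $P$, divided by $T$. The number of $\theta_k\le t$ is $2\kappa T\sqrt t/\pi+O(1)$, and it is at most $CT\sqrt t$. In the second product, rounding adds $O(L)=o(T)$ roots, and $\hat x_j/t_j\to1$ as $j\to\infty$. The unrounded weights form a Riemann sum in $u=j/L$ for

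$$\alpha u^{-\alpha-1}\nu_\tau(u^{-\alpha})\,du,$$

whose density is $O(\log(1/u))$ near $u=0$. Hence $\rho_n\to\rho$ weakly, with convergence of total mass. Moreover, $\log(1+1/t)$ is uniformly integrable with respect to $\rho_n$. In particular, $\deg P\le(1+4\tau)T$ for large $n$.

*Step 3: small eigenvalues.* For large $n$, all the $\hat x_j$ used exceed $3b/4$. For $0<x\le b/2$, we can write $P(x)=\mathcal J(2\kappa T\sqrt x)\,e^{Tr_n(x)}$, where

$$r_n(x)=\frac1T\sum_{t_j>b}k_j\log(1-x/\hat x_j)-\frac1T\sum_{\theta_k>b}\log(1-x/\theta_k).$$

For $x$ in this range, the functions $t\mapsto x^{-1}\log(1-x/t)$ are equicontinuous and uniformly $O(1/t)$ on $[3b/4,\infty)$. By Step 2 and (20), $r_n(x)/x\to U^\rho(x)/x$ uniformly. Then (21) gives

$$|P(x)|\le|\mathcal J(2\kappa T\sqrt x)|\qquad(0\le x\le b/2).$$

By Appendix D.3 and the equality case of (10), $\int\mathcal J^2d\tilde\mu\to4^\zeta\Gamma(1+\zeta)^2$. So the atoms with $L^\alpha\lambda\le b/2$ contribute at most $(1+o(1))\Psi(L,T)$.

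*Step 4: large eigenvalues.* There are $O(L)$ atoms with $x_j=L^\alpha\lambda_j>b/2$. Choose $j=j_n$ among them to maximize $|P(x_j)|$. We show that

$$\ell:=\limsup T^{-1}\log|P(x_j)|<0 .$$

Pass to a subsequence that attains $\ell$ and along which $x_j\to x\in[b/2,\infty]$. For finite $x$, truncating the logarithmic kernel from below and using Step 2 gives $\limsup U^{\rho_n}(x_j)\le U^\rho(x)$. The same holds after removing mass $o(1)$ from $\rho_n$.

- If $x\le x_*$, then $\ell<0$ by (21).
- If $x_*<x<\infty$, the $k_j$ roots assigned to $\hat x_j$ have mass $O(1/L)$. They contribute at most $-(1+\delta)Lk_j/T\le-(1+\delta)U(t_j)$, and $t_j\to x$. With (22), this gives $\ell\le-\delta U(x)/2<0$.
- If $x=\infty$, those roots contribute at most $-(1+\delta)\log x_j+O(1)$. The others contribute at most $\int\log(1+x_j/t)\,d\rho_n\le(1+4\tau)\log x_j+O(1)$. Hence $\ell=-\infty$.

The large eigenvalues therefore contribute $O(e^{-cT})=o(\Psi(L,T))$. ∎

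## Appendix G Proofs of the width–horizon laws

### G.1 The directly tuned loss

Proposition F.1, with $L=T$ and $\hat\lambda_j=\lambda_j$, gives $\Lambda_T\le CT^{-(2+\alpha)\zeta}$.

For the lower bound, put

$$\tilde p(\lambda)=p_\infty(\lambda)\prod_{j\le T}(1-\lambda/\lambda_j)^{\lceil\log(eT/j)\rceil}\in\mathcal P_{4T}.$$

Let $|s-1|\le e^{-DT}$, where $D$ is a large fixed integer. For $j\le T$, Lemma B.2(b) gives

$$|\tilde p(s\lambda_j)|\le(CT/j)^{4\alpha T}(eT/j)^{-DT}\le e^{-T}.$$

For $j>T$, the added factors have modulus at most $1$. Lemma B.2(b) and Cauchy's estimate then give $|\tilde p(s\lambda_j)|\le|p_\infty(\lambda_j)|+e^{-T}$. Hence

$$\|\tilde p(sK)y\|\le\Lambda_T^{1/2}+e^{-T}\|y\|$$

on an interval of $s$ of length $2e^{-DT}$.

Apply Proposition E.1 with horizon $4DT$, $L=4DT$ and $\delta=\frac12$. Its exceptional set has measure at most $e^{-2DT}$, so it cannot contain this interval. Therefore $\Lambda_T\ge cT^{-(2+\alpha)\zeta}$. ∎

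### G.2 Proofs of Theorems 3.2 and 3.3

*Lower bounds.* Fix $\epsilon\in(0,\frac14]$, put $L=\log n/(2-4\epsilon)$, and suppose $T\ge L$. Apply Proposition E.1 to $(K,y)$ and $\hat p$, with $\epsilon$ in place of $\delta$. The exceptional set is determined by $\hat p$ and has measure at most $e^{-(1-\epsilon)L}\le n^{-1/2}/\log n$. By Lemma B.3,

$$\phi_\infty(\hat p)\ge(1-\epsilon)\Psi(L,T)\quad\text{w.h.p.}$$

Taking $\epsilon$ small gives the lower bound of Theorem 3.3. Taking $\epsilon=\frac14$ gives that of Theorem 3.2 for $T\ge\log n$. For $T<\log n$, use $\phi_\infty(\hat p)\ge\Lambda_T$.

*Upper bounds.* Let $J=\lceil\log n\rceil$, $\hat s=J^\alpha\lambda_J(A_n)$ and $\hat\lambda_j=\lambda_j(A_n)/\hat s$. W.h.p., $\|A_n-sK\|_{\rm HS}\le n^{-1/2}\log n$. On this event, Weyl's inequality gives $\hat s/s\to1$. So the spectral measure of $(sK/\hat s,y)$ is regular. The $\hat\lambda_j$ estimate its first $(\log n)^2$ atoms with relative error at most $n^{-1/2}(\log n)^C$.

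For Theorem 3.2, take $p$ from Proposition F.1 with $L=\min\{T,\frac13\log n\}$. For Theorem 3.3, take $p$ from Proposition F.2, with a small $\epsilon$ in place of $\delta$ and $L=\log n/(2+4\epsilon)$. In both cases, the rule outputs $\hat p(\lambda)=p(\lambda/\hat s)$. ∎

### G.3 Proof of Theorem 3.4

For part 1, the spectral measure of $(A_N/\hat s,\chi_N)$ is regular w.h.p. by Lemma B.1. Also $\|A_N-A_n\|_{\rm HS}=O_p(n^{-1/2})$. The upper-bound argument of Appendix G.2 therefore applies unchanged.

Part 2 follows from Lemma C.1 and Appendix G.1, after decreasing $\omega$ if necessary.

For part 3, let $\phi^\circ$ refer to the pair $(K_N,-y)$, whose spectral measure is regular w.h.p. By Lemma B.1, applied also to $(K_N,\chi_N)$,

$$\phi_N(\hat p)\ge(1-o(1))\,\phi^\circ\big(\hat p(s\xi_N\,\cdot)\big)\quad\text{w.h.p.}$$

Apply Proposition E.1 to $\hat p(s\,\cdot)$, with a small $\epsilon$ in place of $\delta$ and $L=\log N/(2-4\epsilon)$. The exceptional set depends only on $(\hat p,s,K_N)$, which is independent of $\xi_N$. By Lemma B.3, w.h.p. $\xi_N$ lies in $[\frac12,2]$ and outside this set. Taking $\epsilon$ small enough completes the proof. ∎
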